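# Sharp Approximation Thresholds for Multi-Purchase Assortment Optimization under Category Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** The perspective formulation of He, Wu and Zhang (2026) for logit-based multi-purchase assortment optimization has an exact linear programming (LP) relaxation on special hypergraphs. We ask how loose this relaxation can be when bundle revenues are additive and we know only which product categories are bought together. **Methodology/results:** For pairwise bundles and unconstrained assortments, the worst-case ratio of LP value to optimal revenue is exactly $\max\{(\chi+2)/3,\ \chi/2\}$, where $\chi$ is the fractional chromatic number of the category graph. A deterministic rounding algorithm attains this factor. Odd-cycle and running-intersection inequalities do not reduce it, and improving on it is NP-hard. For two categories, this closes the gap between the known revenue guarantee of $0.74$ and the LP barrier of $0.75$. We also obtain exact thresholds for higher-order patterns and bundle discounts, and identify all patterns that admit a constant factor. **Managerial implications:** A retailer can compute a revenue guarantee from its category structure before estimating any utilities. One LP secures $75\%$ of the optimum for pairs across two categories, and $60\%$ for pairs across three.

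**Keywords:** Multi-purchase behavior; Assortment optimization; Perspective formulation; Integrality gap; Fractional coloring

## 1. Introduction

He et al. (2026) represent logit-based multi-purchase (Logit-MP) demand by a hypergraph of bundles. Their theory covers two extremes. On series-parallel graphs and kite-free $\beta$-acyclic hypergraphs, a strengthened perspective LP solves the unconstrained assortment problem. On arbitrary instances, the problem is hard to approximate within $|V|^{1-\epsilon}$.

Much of retail lies between these extremes. Their hard instances assign zero revenue to a pair of expensive products, whereas their synthetic experiments use additive revenues and three product categories. Such instances can still contain many overlapping cycles. We therefore ask: *given the combinations of categories that may form bundles, how large can the root gap be, and can cutting planes or any other efficient method reduce it?*

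Our contributions are as follows.

1. For every graph on the categories, we determine the worst-case gap and show that it is also the best polynomial-time approximation factor (Theorem 1). Neither the cuts of He et al. nor valid inequalities of bounded support reduce it.
2. For bundles of size $d\ge3$, we determine both quantities for every pattern to within an additive $d/(d+1)^2$ (Theorem 2). The bounds coincide for all complete patterns and all $d$-partite patterns. In the latter case they equal $d^2/(d+1)$.
3. When bundles may be discounted, we find the exact threshold for every pattern with a common bundle size (Theorem 3).
4. For mixed sizes, a constant factor is achievable exactly when no admissible multi-category combination contains another (Theorem 4).

Our hardness statements use the Unique Games Theorem, proved in a recent preprint (OpenAI 2026). They may also be read as conditional on the Unique Games Conjecture. The algorithms and gap formulas do not depend on it.

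### 1.1. Literature Review

**Multi-Purchase Assortment Optimization.** Tulabandhula et al. (2023) study bundles of bounded size, and Jasin et al. (2024) give an approximation scheme under structured cross-category interactions. The closest work is Chen et al. (2022), who allow arbitrary bundle utilities across two categories. They round a half-integral LP solution using price level sets and obtain $0.74$ of its value. They show that no rounding can guarantee more than $0.75$, and give a scheme that approaches the LP's worst-case ratio without identifying it. We prove that the ratio is $3/4$ and that no efficient algorithm beats it. We borrow their use of price level sets, and our lower bounds generalize their gap instance. For three categories with bundles of mixed sizes, they exclude constant factors under the Exponential Time Hypothesis. Theorem 4 gives NP-hardness and locates its cause.

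**Integrality Gaps and Coloring.** Hochbaum (1983) combines half-integrality with a coloring to approximate independent sets, and Singh (2019) shows that the vertex cover LP of a graph has gap $2-2/\chi$. Our term $\chi/2$ has the same origin. The term $(\chi+2)/3$ arises from the interaction of prices with the logit denominator. Rounding with correlated thresholds is familiar from hypergraph vertex cover (Aharoni et al. 1996). Kumar et al. (2011) convert LP gaps into hardness for strict constraint problems, and Arora et al. (2006) use large girth to defeat local inequalities. Our lower bounds use both principles.

### 1.2. Structure

Section 2 sets up the problem, and Section 3 states the thresholds. Section 4 presents the algorithm and the lower-bound construction. Section 5 treats discounts and mixed sizes, and Section 6 concludes. The proofs appear in the e-companion.

## 2. Problem Formulation

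### 2.1. The Logit-MP Model and Its Relaxations

An instance consists of a hypergraph $G=(V,E)$ containing all singletons, attraction values $v_e\ge0$, and revenues $r_e\ge0$. We call $r_i=r_{\{i\}}$ the price of product $i$. An assortment $S\subseteq V$ earns
$$
\mathrm{Rev}(S)=\frac{\sum_{e\in E,\,e\subseteq S}v_er_e}{1+\sum_{e\in E,\,e\subseteq S}v_e},
$$
and $\mathrm{OPT}=\max_{S\subseteq V}\mathrm{Rev}(S)$. Revenues are *additive* if $r_e=\sum_{i\in e}r_i$. More generally, they are *discounted* if $\max_{i\in e}r_i\le r_e\le\sum_{i\in e}r_i$. We assume additivity unless stated otherwise.

The standard relaxation of bundle availability is
$$
\mathcal R_0=\Bigl\{z\in[0,1]^E:\ \sum_{i\in e}z_i-|e|+1\le z_e\le\min_{i\in e}z_i\ \text{ for } e\in E\Bigr\}.
$$
Fix any integer $L$. A relaxation $\mathcal R$ is *admissible* if it adds to $\mathcal R_0$ any selection of the following:

- the recursive McCormick, odd-cycle and running-intersection inequalities used by He et al.;
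- inequalities with at most $L$ variables that are valid for all bundle-availability vectors.

Without assortment constraints, the linking constraints of the perspective formulation project out (He et al. 2026, proof of Theorem 2). Its LP value is therefore
$$
Z=\max_{z\in\mathcal R}\frac{\sum_ev_er_ez_e}{1+\sum_ev_ez_e}.
$$
We write $Z_0$ for the value under $\mathcal R_0$, so that $\mathrm{OPT}\le Z\le Z_0$. The *gap* is $Z/\mathrm{OPT}$.

Zero attraction values are only a convenience. Raising them to $\eta>0$ changes $Z$ and each $\mathrm{Rev}(S)$ by at most $\eta|E|\max_er_e$, so all our results also hold for strictly positive values.

### 2.2. Category Patterns

A *category pattern* $Q$ is a fixed hypergraph on $K$ categories, with no isolated category. Its hyperedges have size at least two and are called *types*. An instance has pattern $Q$ if each product $i$ has a given category $c(i)$, and $c$ maps each multi-item bundle bijectively onto a type. The number of products is unrestricted.

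Throughout, $d$ is the largest size of a type and
$$s=1-1/d .$$
A set of categories is *independent* if it contains no type. A *facet* is a type with one category removed.

Suppose that no type contains another, so that facets are independent. Let $\chi=\chi(Q)$ be the least number for which some random independent set $J$ satisfies
$$
\Pr(f\subseteq J)\ge1/\chi\ \text{ for every facet }f,\qquad \Pr(a\in J)\le s\ \text{ for every category }a. \tag{1}
$$
This number is finite, since $J$ can be a random facet with probability $1/2$ and empty otherwise. Also $\chi\ge d$, because $J$ contains at most one facet of each type. Put
$$\kappa=s\chi\ge d-1 .$$

For a graph $Q$, the number $\chi$ is the fractional chromatic number $\chi_f(Q)$. Indeed, a fractional coloring can be thinned until each vertex has probability exactly $1/\chi_f\le1/2$.

**Definition 1.** A class of instances has *threshold* $\gamma$ if:

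1. for every admissible choice of relaxations, the supremum of the gap is $\gamma$;
2. a deterministic polynomial-time algorithm always earns at least $Z_0/\gamma$;
3. approximating $\mathrm{OPT}$ within any constant factor below $\gamma$ is NP-hard.

## 3. Sharp Thresholds

### 3.1. Pairwise Purchase Patterns

For pairs, the fractional chromatic number is the only feature of the pattern that matters.

**Theorem 1.** *For every category graph $Q$, the instances with pattern $Q$ have threshold*
$$
\max\Bigl\{\frac{\chi_f(Q)+2}{3},\ \frac{\chi_f(Q)}2\Bigr\}.
$$

Treating each product as its own category also yields a result for individual multi-purchase graphs.

**Corollary 1.** *Let $G$ be a graph with at least one edge, and let $\chi=\chi_f(G)$. The supremum of $Z_0/\mathrm{OPT}$ over attraction values and prices on $G$ lies between $(\chi-1)/2$ and $\max\{(\chi+2)/3,\chi/2\}$.*

### 3.2. Higher-Order Purchase Patterns

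A pattern is *$d$-uniform* if all its types have size $d$.

**Theorem 2.** *Let $Q$ be $d$-uniform, and set*
$$
\underline\gamma=\max\Bigl\{\kappa,\frac{d^2}{d+1}\Bigr\},\qquad
\overline\gamma=\max\Bigl\{\kappa,\frac{d(\kappa+1)}{d+1}\Bigr\}.
$$
*For every admissible choice of relaxations, the supremum of the gap lies in $[\underline\gamma,\overline\gamma]$. A deterministic polynomial-time algorithm earns at least $Z_0/\overline\gamma$, and every constant factor below $\underline\gamma$ is NP-hard.*

The bounds agree when $\kappa=d-1$ or $\kappa\ge d$. Between these values their difference is largest at $\kappa=d^2/(d+1)$, where it equals $d/(d+1)^2$.

Two families are settled exactly.

- If $Q$ is $d$-partite, omitting a random part shows that $\chi=d$. The threshold is $d^2/(d+1)$.
- If all $d$-sets of $K>d\ge3$ categories are types, the maximal independent sets are the facets. Then $\kappa=s\binom K{d-1}\ge d$ is the threshold.

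Table 1 lists examples, including those from Section 5. Single-product purchases are always allowed.

**Table 1. Thresholds for selected patterns**

| Multi-item bundles | Additive | Discounted |
|---|---|---|
| Pairs across 2 categories | $4/3$ | $2$ |
| Pairs along a cycle of 5 categories | $3/2$ | $2$ |
| Pairs across 3 categories | $5/3$ | $2$ |
| Pairs across $K\ge4$ categories | $K/2$ | $K/2$ |
| Triples across 3 categories | $9/4$ | $3$ |
| Triples across $K\ge4$ categories | $K(K-1)/3$ | $K(K-1)/3$ |
| Pairs and triples across 3 categories | unbounded | unbounded |

## 4. Rounding and Lower Bounds

### 4.1. The Rounding Algorithm

Scale revenues so that the target revenue is one. A bundle with $r_e<1$ is then harmful, and its attraction value may be arbitrarily large. The algorithm first uses prices and categories to select a set $T$ that contains no harmful multi-item bundle. It then uses the LP solution to remove and add products.

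**Algorithm 1** (target factor $\gamma$).

1. Find a vertex $z$ of $\mathcal R_0$ attaining $Z_0$. If $Z_0=0$, return $\emptyset$. Otherwise, scale revenues so that $Z_0=\gamma$.
2. For each independent set $J$, each $\tau\in[0,1/d]$ and each $\theta\in(0,s)$, form
$$
T=\{i:c(i)\in J,\ r_i\ge\tau\}\cup\{i:r_i\ge1-(d-1)\tau\}, \tag{2}
$$
$$
S=\{i:r_i\ge1\}\cup\{i\in T:z_i>\theta\}\cup\{i:z_i>(d-1)(1-\theta)\}. \tag{3}
$$
3. Return the best assortment $S$.

Each of $\tau$ and $\theta$ has $O(|V|)$ breakpoints, so there are $O(2^K|V|^2)$ candidates.

**Proposition 1.** *Algorithm 1 earns at least $Z_0/\gamma$ in each of the following cases.*

*(a) No type contains another, revenues are discounted, and $\gamma=\max\{d,\kappa\}$.*

*(b) $Q$ is $d$-uniform, revenues are additive, $\kappa<d$, and $\gamma=d(\kappa+1)/(d+1)$.*

### 4.2. Gadgets and Their Amplification

A *gadget of order $k\ge2$* is a rational instance with pattern $Q$, together with a family $F\subseteq E$ of *forbidden* bundles. Each forbidden bundle has size $k$ and revenue at most one. We require
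$$
\sum_{e\in E\setminus F,\ e\subseteq S}v_e(r_e-1)\le1\quad\text{whenever $S$ contains no forbidden bundle.} \tag{4}
$$
Define
$$A=\sum_{e\notin F}v_e,\qquad B=\sum_{e\notin F}v_er_e,\qquad W(t)=\frac{tB}{1+tA}.$$
The *value* of the gadget is $W(1-1/k)$.

**Example 1.** Let $Q$ be a triangle, with categories indexed modulo 3. Category $a$ contains products $\ell_a,m_a,h_a$ with prices $0,1,M$. Give attraction $1/M$ to each pair $\{\ell_a,h_{a+1}\}$ and $1/3$ to each pair $\{m_a,m_{a+1}\}$. Forbid $\{\ell_a,\ell_b\}$ and $\{\ell_a,m_b\}$ for $a\ne b$.

Offering $\ell_a$ excludes every rewarding pair except $\{\ell_a,h_{a+1}\}$, so (4) holds. As $M\to\infty$, we have $B=5$ and $A\to1$, so the value tends to $5/3$. ∎

**Proposition 2.** *If $Q$ has a gadget of value $\gamma$, then the supremum of the gap is at least $\gamma$ for every admissible choice of relaxations, and every constant factor below $\gamma$ is NP-hard. The instances used are additive (respectively, discounted) if the gadget is.*

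**Proposition 3.** *Every $d$-uniform pattern has additive gadgets with values arbitrarily close to $\kappa$, and others with values arbitrarily close to $d^2/(d+1)$. If $d=2$, the same holds for $(\chi+2)/3$.*

## 5. Extensions: Bundle Discounts and Mixed Sizes

### 5.1. Bundle Discounts

A discount can make a bundle harmful even when each of its products is priced near the target. This raises the threshold when $\kappa<d$ and leaves it unchanged otherwise.

**Theorem 3.** *For every $d$-uniform pattern, the instances with discounted revenues have threshold $\max\{d,\kappa\}$.*

### 5.2. Mixed Bundle Sizes

When sizes vary, nesting of types is the only obstruction to a constant factor.

**Theorem 4.** *Let $Q$ be any pattern, with additive or discounted revenues. If no type contains another, the gap is at most $\max\{d,\kappa\}$, and Algorithm 1 achieves this factor. Otherwise, the gap is unbounded for every admissible choice of relaxations, and every constant factor is NP-hard.*

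## 6. Conclusion

For pairwise bundles with additive revenues, rounding the plain perspective LP is an optimal approximation algorithm under every category pattern. Cuts can help on individual instances, as the experiments of He et al. show, but they leave the worst case unchanged.

Two questions remain. We have not determined the exact additive threshold when $d\ge3$ and $d-1<\kappa<d$. Our guarantees also concern unconstrained assortments, so they do not explain the small root gaps that He et al. observe on random cardinality-constrained instances.

---

# E-Companion: Proofs

We use three known results. For a hypergraph $X$ whose vertex weights sum to one, let $\iota(X)$ be the largest weight of a vertex set containing no edge.

- **(F1)** (Padberg 1989, Theorem 7.) If all bundles have size at most two, every vertex of $\mathcal R_0$ is $\{0,\frac12,1\}$-valued.
- **(F2)** (Erdős and Hajnal 1966.) For all $k\ge2$, $n$ and $\epsilon>0$, some $k$-uniform hypergraph $X$ has no Berge cycle of length at most $n$ and has $\iota(X)\le\epsilon$ under uniform weights.
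- **(F3)** (Khot and Regev 2008, combined with OpenAI 2026.) For fixed $k\ge2$ and small $\epsilon>0$, it is NP-hard to distinguish weighted $k$-uniform hypergraphs with $\iota(X)\ge1-1/k-\epsilon$ from those with $\iota(X)\le\epsilon$.

## EC.1. Proof of Proposition 1

In both cases $\gamma>d-1$, and revenues are scaled so that $Z_0=\gamma$. Define
$$
g(r)=\frac{r-\gamma}{\gamma(r-1)}=\frac1\gamma-\frac{\gamma-1}{\gamma(r-1)}\qquad(r\ne1).
$$
On $[0,1)$, the function $g$ is increasing and at least one. On $[\gamma,\infty)$, it is increasing with values in $[0,1/\gamma)$.

We first isolate the properties that $T$ needs.

**Lemma EC.1.** *Suppose revenues are discounted and a random set $T\subseteq V$ satisfies:*

- **(T1)** *$T$ contains no multi-item bundle with $r_e<1$;*
- **(T2)** *$\Pr(e\subseteq T)\ge s\,g(r_e)$ for every bundle with $r_e>\gamma$;*
- **(T3)** *$\Pr(i\in T)\le s\,g(r_i)$ for every product with $r_i<1$.*

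*Then, for some outcome of $T$ and some $\theta\in(0,s)$, the assortment (3) earns at least one.*

**Proof.** Draw $\theta$ uniformly from $(0,s)$, independently of $T$, and let $p_e=\Pr(e\subseteq S)$. We claim that
$$
(r_e-1)p_e\ge(r_e/\gamma-1)z_e\qquad\text{for all }e\in E. \tag{EC.1}
$$
Multiplying by $v_e$ and summing, and using $Z_0=\gamma$, gives $\mathbb E\sum_{e\subseteq S}v_e(r_e-1)\ge1$. Any outcome for which the sum is at least one has $\mathrm{Rev}(S)\ge1$. So the claim proves the lemma.

Inequality (EC.1) is immediate for $1\le r_e\le\gamma$. For $r_e>\gamma$ it says $p_e\ge g(r_e)z_e$, and for $r_e<1$ it says $p_e\le g(r_e)z_e$. Write $g=g(r_e)$, and for $\zeta\in[0,1]$ let
$$
\varphi(\zeta)=\Pr\bigl(\zeta>(d-1)(1-\theta)\bigr)=\frac{(\zeta-s)^+}{(d-1)s}.
$$

**Case 1: $r_e>\gamma$.** Let $\zeta=\min_{i\in e}z_i\ge z_e$ and $q=\Pr(e\subseteq T)\ge sg$. If $\zeta\le s$, then $p_e\ge q\zeta/s\ge g\zeta$. If $\zeta>s$, then
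$$
p_e\ge q+(1-q)\varphi(\zeta)\ge sg+\frac{1-sg}{(d-1)s}(\zeta-s)\ge g\zeta .
$$
The last step is equivalent to $(d-1)g\le1$, which holds because $g<1/\gamma$.

**Case 2: $e=\{i\}$ and $r_i<1$.** Let $q=\Pr(i\in T)\le sg$. If $z_i\le s$, then $p_e=qz_i/s\le gz_i$. Otherwise put $q'=\max\{q,s\}$, so that $q'\le sg$ and $1-q'\le1/d$. Since $g\ge1$,
$$
p_e\le q'+(1-q')\varphi(z_i)\le sg+\frac{z_i-s}{(d-1)^2}\le gz_i .
$$

In the two remaining cases, every product of $e$ has price below one. Such a product can lie in $S$ only if $z_i>\theta$, because $(d-1)(1-\theta)>s>\theta$.

**Case 3: $|e|\ge2$, $r_e<1$ and $d\ge3$.** Condition on $T$. By (T1), there is some $j\in e\setminus T$. Let $\zeta=\min_{i\in e\setminus\{j\}}z_i$. The event $e\subseteq S$ requires $1-z_j/(d-1)<\theta<\zeta$. Moreover,
$$
z_j-(d-1)(1-\zeta)\le z_j-\sum_{i\in e\setminus\{j\}}(1-z_i)\le z_e .
$$
So the permitted interval for $\theta$ has length at most $z_e/(d-1)$. Hence $p_e\le dz_e/(d-1)^2\le z_e\le gz_e$.

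**Case 4: $e=\{i,j\}$, $r_e<1$ and $d=2$.** By (F1), $z$ is half-integral. A product of $e$ lies in $S$ exactly when its $z$-value is $1$, or its $z$-value is $\frac12$ and it lies in $T$.

- If $z_iz_j=0$, then $p_e=0$.
- If $z_i=z_j=\frac12$, then $p_e=0$ by (T1).
- If $z_i=z_j=1$, then $p_e=z_e=1$.
- If $z_i=1$ and $z_j=\frac12$, then $z_e=\frac12$, and (T3) gives $p_e=\Pr(j\in T)\le g(r_j)/2\le g(r_e)z_e$. ∎

To prove the proposition, draw $J$ according to (1), draw $\tau$ independently as specified below, and define $T$ by (2). Note that $T$ always contains all products of price at least one.

### Proof of part (a)

Take $\tau=0$. A product of price below one then lies in $T$ exactly when its category lies in $J$. Independence of $J$ gives (T1), and (1) gives (T3).

If $r_e>\gamma\ge d$, some product of $e$ has price above one. The categories of the other products, if there are any, form a facet. Hence $\Pr(e\subseteq T)\ge1/\chi\ge s/\gamma\ge sg(r_e)$, which is (T2). ∎

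### Proof of part (b)

Since $d-1\le\kappa<d$, we have $d^2/(d+1)\le\gamma<d$. Set
$$
\tau_0=\gamma-d+1\in\Bigl[\frac1{d+1},1\Bigr),\qquad m=1-\frac\kappa\gamma=\frac{d-\gamma}{d\gamma}.
$$
Let $\psi(x)=sg(x+d-1)$ for $x\ge\tau_0$, and $\psi(x)=0$ for $x<\tau_0$. This function is continuous and nondecreasing, and $\psi(1)=m$.

**Step 1: An inequality for $\psi$.** We claim that
$$
(\chi-1)\psi(x)+\psi\bigl(1-(d-1)x\bigr)\le m\qquad\text{for }0\le x\le1/d. \tag{EC.2}
$$
For $x\le\tau_0$, this follows from monotonicity. For $\tau_0<x\le1/d$, we have $1-(d-1)x\ge x>\tau_0$. After division by $s/\gamma$, the claim becomes
$$
(\chi-1)\frac{x-\tau_0}{x+d-2}\le\frac{(\gamma-1)x}{(d-1)(1-x)} .
$$
We know that $\tau_0\ge1/(d+1)$ and
$$
\gamma-1=\frac{(d-1)\chi-1}{d+1}\ge\frac{(d-1)(\chi-1)}{d+1}.
$$
It therefore suffices to show that $((d+1)x-1)(1-x)\le x(x+d-2)$. The right side minus the left side equals $(2x-1)^2+(d-2)x^2$, which is nonnegative.

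**Step 2: The distribution of $\tau$.** At $x=1/d$, inequality (EC.2) reads $\chi\psi(1/d)\le m$. We can thus define
$$
\Pr(\tau\le x)=1-m+\chi\psi(x)\qquad(0\le x<1/d),
$$
and place the remaining mass at $1/d$. Then $\Pr(\tau=0)=1-m=\kappa/\gamma$. Almost surely, a positive $\tau$ is at least $\min\{\tau_0,1/d\}\ge1/(d+1)$.

**Step 3: Verification of (T1).** Every product in $T$ has price at least $\tau$. A multi-item bundle has $d$ products, and one of them has its category outside $J$. If the bundle lies in $T$, that product has price at least $1-(d-1)\tau$. The bundle's revenue is then at least one.

**Step 4: Verification of (T2).** Let $r_e>\gamma$. If $e$ has a product of price at least one, the facet argument of part (a) gives
$$\Pr(e\subseteq T)\ge\Pr(\tau=0)/\chi=s/\gamma\ge sg(r_e).$$

Otherwise $|e|=d$. Let $\underline r$ be the lowest price in $e$. Since $r_e\le\underline r+d-1$, we have $sg(r_e)\le\psi(\underline r)$. It therefore suffices to prove that $\Pr(e\subseteq T)\ge\psi(\underline r)$.

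The highest price in $e$ exceeds $\gamma/d\ge2/(d+1)$, and $2/(d+1)\ge1-(d-1)\tau$ whenever $\tau\ge1/(d+1)$. So the most expensive product lies in $T$ whenever $\tau>0$. The categories of the other products form a facet. Consequently, conditional on $\tau\in(0,\underline r]$, we have $e\subseteq T$ with probability at least $1/\chi$.

If $\underline r<1/d$, this gives $\Pr(e\subseteq T)\ge\chi\psi(\underline r)/\chi=\psi(\underline r)$.

If $\underline r\ge1/d$, put $x=(1-\underline r)/(d-1)\in(0,1/d]$, so that $x\le\underline r$. When $\tau\ge x$, all of $e$ lies in the second set in (2). Also $\Pr(0<\tau<x)=\chi\psi(x)$. By (EC.2),
$$
\Pr(e\subseteq T)\ge\bigl(m-\chi\psi(x)\bigr)+\psi(x)\ge\psi(\underline r).
$$

**Step 5: Verification of (T3).** If $r_i<1/d$, then $i\in T$ requires $c(i)\in J$, which has probability at most $s\le sg(r_i)$. If $1/d\le r_i<1$, the same requirement holds when $\tau=0$. Hence
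$$
\Pr(i\in T)\le(1-m)s+m=1-\frac{\kappa}{d\gamma}\le1-\frac1{d\gamma}=sg(1/d)\le sg(r_i).
$$
Lemma EC.1 completes the proof. ∎

## EC.2. Proof of Proposition 2

**Construction.** Fix $\epsilon\in(0,\frac12)$. Let $X$ be a $k$-uniform hypergraph on a set $U$, with vertex weights $\pi_u$ summing to one. Build an instance on $V\times U$, where $(i,u)$ inherits the price and category of $i$. It has two kinds of bundles.

- For $e\in E\setminus F$ and $u\in U$, the bundle $e\times\{u\}$ has attraction $\pi_uv_e$ and revenue $r_e$.
- For $f=\{i_1,\dots,i_k\}\in F$ and each edge $\{u_1,\dots,u_k\}$ of $X$, both listed in a fixed order, the *penalty bundle* $\{(i_1,u_1),\dots,(i_k,u_k)\}$ has attraction $1/\epsilon$ and revenue $r_f$.

The new instance has pattern $Q$ and the same kind of revenues as the gadget. We claim that
$$
W(\iota(X))\le\mathrm{OPT}\le1+\epsilon B+|F|B\,\iota(X). \tag{EC.3}
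$$
For the lower bound, offer $V\times I$, where $I$ is a heaviest independent set of $X$.

For the upper bound, consider any assortment $S$. If it contains a penalty bundle, it earns at most $1+\epsilon B$, because penalty bundles have revenue at most one.

Otherwise, let $S_u=\{i:(i,u)\in S\}$. For each $f\in F$, the set $\{u:f\subseteq S_u\}$ is independent in $X$. Thus (4) applies to $S_u$ for all $u$ outside a set of weight at most $|F|\iota(X)$. The sum of $v_e(r_e-1)$ over the bundles in $S$ is therefore at most $1+|F|B\,\iota(X)$. This quantity also bounds $\mathrm{Rev}(S)$.

**Hardness.** Apply (F3) and (EC.3). It is NP-hard to distinguish $\mathrm{OPT}\ge W(1-1/k-\epsilon)$ from $\mathrm{OPT}\le1+(|F|+1)B\epsilon$. The ratio tends to $\gamma$ as $\epsilon\to0$.

**Gap.** Take $X$ from (F2) with $n\ge\max\{3,L,1/\epsilon\}$. If a nonempty subset $t$ of a bundle meets exactly $j$ of the copies $V\times\{u\}$, set
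$$
z_t=(1-\epsilon)^j(1-j/k).
$$
This defines all bundle variables and all auxiliary recursive McCormick variables. Penalty bundles receive zero, so the objective value is $W((1-\epsilon)(1-1/k))$. By (EC.3), it remains only to prove that $z$ is feasible.

Let $\mathcal A$ be a Berge-acyclic family of edges of $X$. There is a random set $I\subseteq U$ that contains each vertex with probability $1-1/k$ and omits exactly one vertex from each edge of $\mathcal A$. To construct it, order the edges so that each shares at most one vertex with its predecessors. For each edge in turn, draw the omitted vertex from the uniform distribution conditioned on the status of the shared vertex. Sample uncovered vertices independently.

Now delete each element of $I$ independently with probability $\epsilon$, and offer $V\times I$. Suppose that $t$ lies within one copy, or within a penalty bundle over an edge of $\mathcal A$. Then $t$ is fully offered with probability exactly $z_t$. Taking expectations shows that $z$ satisfies every valid inequality whose variables involve only an acyclic family of edges of $X$. This covers three classes.

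- A standard or recursive McCormick inequality involves at most one edge of $X$.
- An inequality with at most $L$ variables involves at most $L\le n$ edges.
- A running-intersection inequality uses only bundles that meet one base bundle. The corresponding edges all meet one vertex or one edge of $X$. They form an acyclic family, because $X$ has no cycle of length two or three.

Finally, the odd-cycle inequality for a cycle $C$ and an odd subset $D\subseteq C$ can be written as
$$
\sum_{e\in D}(1-\delta_e)+\sum_{e\in C\setminus D}\delta_e\ge1,\qquad \delta_{ij}=z_i+z_j-2z_{ij}\in[0,1].
$$
If the preceding argument does not cover it, then $k=2$ and $C$ contains more than $n$ penalty bundles. Each of these has $\delta_e=1-\epsilon$ and contributes at least $\epsilon$. The left side is therefore at least $n\epsilon\ge1$. ∎

## EC.3. Proof of Proposition 3

All our gadgets share a base. Each category $a$ has a product $\ell_a$ of price zero, and we write $\ell(f)=\{\ell_a:a\in f\}$. Each facet $f$ has its own product $h_f$ of price $M$, placed in a category that completes $f$ to a type. We forbid $\ell(t)$ for every type $t$. Unspecified attraction values are zero.

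If $S$ contains no forbidden bundle, then $J_S=\{a:\ell_a\in S\}$ is independent.

**Gadgets of value near $\kappa$.** The number $1/\chi$ is the optimum of an LP over distributions of $J$. Its dual provides $\sigma,w_f,b_a\ge0$ with $\sum_fw_f=1$ and $\sigma+s\sum_ab_a=1/\chi$, such that
$$
\sum_{f\subseteq J}w_f-\sum_{a\in J}b_a\le\sigma\quad\text{for every independent }J .
$$
Take $\sigma'>\sigma$. Give attraction $w_f/(\sigma'M)$ to $\ell(f)\cup\{h_f\}$ and attraction $b_a/\sigma'$ to $\{\ell_a\}$. The displayed inequality for $J_S$ implies (4). The value is
$$\frac{s}{\sigma'+s\sum_ab_a+s/M},$$
which tends to $s\chi=\kappa$ as $\sigma'\downarrow\sigma$ and $M\to\infty$.

**Gadgets with unit-price products.** For independent $J$, let $N(J)$ be the set of categories $a$ for which $J\cup\{a\}$ contains a type. Suppose that facet weights $w_f\ge0$, of total $w$, and a probability distribution $\mu$ on types satisfy
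$$
\sum_{f\subseteq J}w_f\le\mu\{t:t\cap N(J)\ne\emptyset\}\quad\text{for every independent }J. \tag{EC.4}
$$
Start again from the base, and give attraction $w_f/M$ to $\ell(f)\cup\{h_f\}$. Add a product $m_a$ of price one to each category. For each type $t$, give attraction $\mu_t/(d-1)$ to $\{m_a:a\in t\}$. Also forbid $\ell(t\setminus\{a\})\cup\{m_a\}$ for every $a\in t$.

If $S$ contains no forbidden bundle, it omits $m_a$ for every $a\in N(J_S)$. The left side of (4) is therefore at most
$$\sum_{f\subseteq J_S}w_f+\mu\{t:t\cap N(J_S)=\emptyset\}\le1 .$$
Here $B=w+d/(d-1)$, and $A\to1/(d-1)$ as $M\to\infty$. The value tends to
$$
\frac{(d-1)w+d}{d+1}. \tag{EC.5}
$$

For any $d$, concentrate $\mu$ on one type and give weight one to each of its $d$ facets. An independent set $J$ contains at most one of these facets. If it contains one, the remaining category lies in $N(J)$. So (EC.4) holds with $w=d$, and (EC.5) equals $d^2/(d+1)$.

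For $d=2$, facets are vertices. By duality for fractional coloring, there are vertex weights of total $\chi$ with $w(I)\le1$ for every independent set $I$. We use an exchange argument due to Zhu (2011). Let $N[J]=J\cup N(J)$, and draw $J'$ according to (1). The set $J\cup(J'\setminus N[J])$ is independent, so taking expectations gives
$$
w(J)+\frac{\chi-w(N[J])}{\chi}\le1,\qquad\text{that is,}\qquad w(J)\le\frac{w(N[J])}\chi .
$$
Let $\mu$ choose a vertex $a$ with probability $w_a/\chi$, and then a fixed edge at $a$. If $a\in N[J]$, this edge meets $N(J)$. So (EC.4) holds with $w=\chi$, and (EC.5) equals $(\chi+2)/3$. ∎

## EC.4. Proofs of the Theorems and Corollary 1

**Proof of Theorems 1 and 2.** Apply Proposition 1(a) when $\kappa\ge d$, and Proposition 1(b) otherwise. This gives the factor $\overline\gamma$, which also bounds the gap because $Z\le Z_0$. Propositions 2 and 3 give the lower bound $\underline\gamma$ and the corresponding hardness. For $d=2$ we have $\kappa=\chi/2$, so $\overline\gamma=\max\{\chi/2,(\chi+2)/3\}$. Proposition 3 matches both terms. ∎

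**Proof of Corollary 1.** The upper bound is Theorem 1 with one category for each non-isolated product. Isolated products can be placed in any category.

For the lower bound, take a maximal independent set $H$ of $G$. Choose weights $w_i\ge0$ on $V\setminus H$, of total $w=\chi_f(G-H)\ge\chi-1$, such that every independent set has weight at most one. Price the products of $H$ at $M\ge w$ and all others at zero.

For each $i\notin H$, give attraction $w_i/M$ to one edge from $i$ to $H$. Give attraction $M$ to the edges of $G-H$, and zero to all other bundles. An assortment containing an edge of $G-H$ earns at most $w/M\le1$. Any other assortment earns at most one, by the choice of the weights.

Set $z=0$ on the edges of $G-H$ and $z=\frac12$ elsewhere. This point lies in $\mathcal R_0$, and its value tends to $w/2$ as $M\to\infty$. ∎

**Proof of Theorem 3.** Proposition 1(a) gives the upper bound, and Proposition 3 gives gadgets of value near $\kappa$. By Proposition 2, it remains to find gadgets of value near $d$.

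Take $n$ disjoint bundles of one type, with all prices equal to one. Give each of them revenue $d$ and attraction $1/(d-1)$, and give singletons attraction zero. Forbid every other bundle of this type on these products, and discount its revenue to one.

Any assortment containing two of the $n$ bundles contains a forbidden one, so (4) holds. The value is $snd/(d-1+sn)$, which tends to $d$ as $n\to\infty$. ∎

**Proof of Theorem 4.** The first assertion is Proposition 1(a). For the second, let $t'\subsetneq t$ be types and put $k=|t'|\ge2$.

Take $n$ disjoint bundles of type $t$, each with attraction $1/M$, and give singletons attraction zero. In each bundle, price one product with category in $t\setminus t'$ at $M$ and the others at zero. Forbid every bundle of type $t'$ on these products that does not lie within one of the $n$ bundles. All forbidden bundles have revenue zero.

Any assortment containing two of the $n$ bundles contains a forbidden one, so (4) holds. As $M\to\infty$, the value of this additive gadget tends to $(1-1/k)n$. Since $n$ is arbitrary, Proposition 2 completes the proof. ∎
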